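# Exact Compression of Wasserstein Ambiguity Sets: A Characterization of the Gelbrich Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-covariance pairs of the distributions in a 2-Wasserstein ball fill a Gelbrich ball, which depends on the center only through its own mean and covariance matrix. We ask which other statistics compress closed Wasserstein balls in this exact way. For any fixed number of assets, we prove that a continuous, finite-dimensional exact statistic that determines the mean and covariance matrix determines nothing else. We then classify, with no bound on their dimension, all exact statistics with closed level sets that are defined for every number of assets, are consistent under portfolio formation and recognize riskless returns. There are three: the mean-covariance pair, the distribution itself, and the distribution up to reflection about its mean. For Wasserstein distances of finite order other than two, the same axioms leave only the distribution itself.

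## 1. Introduction

An investor who distrusts her model of asset returns can evaluate each portfolio by its largest risk over a set of competing distributions. Two ways of building this set are common. The first keeps the whole nominal distribution and allows perturbations of bounded Wasserstein distance [19]. The second keeps only the mean and covariance matrix, in the tradition of Markowitz [18].

Nguyen, Shafiee, Filipović and Kuhn [20] connect the two through the Gelbrich distance [10]; see also [15]. They show that, for a nonsingular nominal covariance matrix, the mean-covariance pairs attained in a 2-Wasserstein ball form precisely a Gelbrich ball [20, Proposition 1]. The investor can therefore discard everything about her nominal distribution except two moments and still know which values of these moments are plausible. This identity gives their closed-form risk formulas an interpretation in terms of optimal transport.

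The compression has a price. It erases asymmetry and tail shape, which are the features that downside risk measures are meant to detect. One would like a richer version that also tracks, say, semivariances, option payoffs or conditional values-at-risk (CVaR), and ideally a hierarchy of such models leading from the Gelbrich to the Wasserstein ambiguity set. This paper determines whether an exact hierarchy exists. We call a statistic *exact* if the image of every closed Wasserstein ball under the statistic depends only on the radius and on the statistic of the center.

Our first result concerns the 2-Wasserstein distance in a market of fixed size. If finitely many continuous features are appended to the mean and covariance matrix and the resulting statistic is exact, then these features were functions of the mean and covariance matrix to begin with. The features need not be expectations, and they need not be differentiable.

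Our second result allows statistics of any dimension, with closed level sets, that are defined for markets of all sizes. We require that markets with the same statistic produce portfolios with the same statistic, and that no other distribution shares the statistic of a riskless one. Then an exact statistic records either the mean-covariance pair or the entire distribution, the latter possibly up to reflection about the mean. If the order of the Wasserstein distance is finite and differs from two, it must record the entire distribution. Under these axioms, the Gelbrich distance is thus the only one that achieves a substantial compression.

Throughout, the ground metric is Euclidean, and we impose no structural restrictions such as symmetry or unimodality on the distributions in the ball.

In geometric language, exact statistics are submetries of Wasserstein space in the closed-ball sense of [5]. It is known that the covariance part of the Gelbrich distance is a quotient of the Wasserstein distance [21], and submetries between Lebesgue, Wasserstein and Gromov-Wasserstein spaces are constructed in [3]. These works exhibit particular quotients. We are not aware of an earlier classification. The closest results concern isometries. Kloeckner [13] determines those of the quadratic Wasserstein space over $\mathbb R^n$, which include the reflection about the mean; see [9, 17] for other base spaces. We follow his idea of testing the geometry at distributions with few atoms. His arguments do not apply directly, because the level sets of a statistic need not be orbits of isometries.

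Our second result also resembles the theorem of Kalton and Randrianantoanina [12] that surjective isometries of rearrangement-invariant spaces other than $L^2$ are weighted compositions. That theorem needs a lattice norm, which our axioms do not supply. Our first result is analogous in spirit to the Pitman-Koopman-Darmois theorem on finite-dimensional sufficient statistics [14]. Among our tools, the back-and-forth construction comes from model theory [4], and the use of the Borsuk-Ulam theorem against continuous encodings is familiar from approximation theory [6].

Section 2 defines exact statistics. Section 3 treats the finite-dimensional case, Section 4 gives the classification, and Section 5 draws consequences for risk measurement. The appendix contains all proofs.

*Notation.* We write $|x|$ for the Euclidean norm and $\mathcal M_p^n$ for the distributions on $\mathbb R^n$ with finite $p$-th moment. Random variables live on $\Omega=[0,1]$ with Lebesgue measure $\lambda$, and null sets are ignored. The space of square-integrable random variables with mean zero is $H$. Both $H$ and $H^n$ carry the $L^2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The elements of $H$ that vanish outside a set $A$ form $H(A)$, and those measurable for a $\sigma$-algebra or partition $\mathcal F$ form $H_{\mathcal F}$. The group $\Gamma$ of measure-preserving bijections of $\Omega$ acts by $aZ=Z\circ a^{-1}$, and $\Gamma(A)$ is the subgroup that fixes all points outside $A$. Operators act on random vectors componentwise. Finally,
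$$[Z]_A=\min_{t\in\mathbb R}\int_A|Z-t|\,\mathrm d\lambda=\max\{\langle f,Z\rangle: f\in H(A),\ |f|\le1\}.$$

## 2. Problem Statement

Fix $p\in[1,\infty)$. We equip $\mathcal M_p^n$ with the Wasserstein distance $\mathbb W_p$ and write
$$\mathcal W_\rho(\mathbb P)=\{\mathbb Q\in\mathcal M_p^n:\mathbb W_p(\mathbb P,\mathbb Q)\le\rho\}$$
for the ambiguity set of radius $\rho\ge0$. For distributions $\mathbb P_i$ with means $\mu_i$ and covariance matrices $\Sigma_i$, the Gelbrich distance is
$$\mathbb G(\mathbb P_1,\mathbb P_2)=\Big(|\mu_1-\mu_2|^2+\operatorname{Tr}\big[\Sigma_1+\Sigma_2-2(\Sigma_2^{1/2}\Sigma_1\Sigma_2^{1/2})^{1/2}\big]\Big)^{1/2}.$$
It satisfies $\mathbb G\le\mathbb W_2$, with equality for Gaussian distributions [10].

### 2.1. Exact Statistics

**Definition 1 (Statistic).** A statistic is a map $T$ from $\mathcal M_p^n$ to an arbitrary set whose level sets are closed. We call the level sets *classes* and write $\mathbb P\sim\mathbb P'$ if $T(\mathbb P)=T(\mathbb P')$.

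Every continuous map into a metric space qualifies. We identify statistics that have the same classes. For random vectors, $Y\sim Z$ means that their distributions lie in the same class.

**Definition 2 (Exact statistic).** A statistic $T$ is exact if $\mathbb P\sim\mathbb P'$ implies $T(\mathcal W_\rho(\mathbb P))=T(\mathcal W_\rho(\mathbb P'))$ for all $\rho\ge0$.

Equivalently, for every real function $\varphi$, the worst-case risk $\sup\{\varphi(T(\mathbb Q)):\mathbb Q\in\mathcal W_\rho(\mathbb P)\}$ depends on the nominal distribution $\mathbb P$ only through $T(\mathbb P)$. The proofs use a third equivalent form:
$$\mathbb P\sim\mathbb P'\ \Longrightarrow\ \text{for every }\mathbb Q\text{ there is }\mathbb Q'\sim\mathbb Q\text{ with }\mathbb W_p(\mathbb P',\mathbb Q')\le\mathbb W_p(\mathbb P,\mathbb Q).\tag{1}$$
As in [20], the balls are closed. We do not treat the weaker notion obtained with open balls.

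**Lemma 1 (Basic properties).** *Let $T$ be exact.*

*(i) The distance to any fixed class is constant on each class.*

*(ii) If $\mathbb P_k\sim\mathbb P_k'$, $\mathbb P_k\to\mathbb P$ and $\mathbb P_k'\to\mathbb P'$, then $\mathbb P\sim\mathbb P'$.*

*(iii) If $p=2$ and $T$ determines the mean and covariance matrix, then $Y\sim Z$ implies $BY+b\sim BZ+b$ for all $b\in\mathbb R^n$ and all matrices $B$ with $\det B>0$.*

### 2.2. Markets of Varying Size

If $\xi$ collects the returns of $n$ assets, then $m$ portfolios of these assets and cash have returns $B\xi+b$. A statistic used for portfolio selection should be computable for the portfolios once it is known for the assets.

**Definition 3 (Admissible family).** A family of exact statistics $T_n$ on $\mathcal M_p^n$, $n\in\mathbb N$, is admissible if it has the following two properties.

(a) *Consistency:* $Y\sim Z$ implies $BY+b\sim BZ+b$ for all $m,n\in\mathbb N$, $B\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.

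(b) *Recognition of riskless returns:* every Dirac distribution is alone in its class.

If $\xi$ has distribution $\mathbb P$ and mean $\mu$, let $\mathbb P^-$ denote the distribution of $2\mu-\xi$.

**Proposition 1 (Three admissible families).** *For $p=2$, the following families are admissible:*
$$T_n(\mathbb P)=(\mu,\Sigma),\qquad T_n(\mathbb P)=\{\mathbb P,\mathbb P^-\},\qquad T_n(\mathbb P)=\mathbb P.\tag{2}$$

## 3. Finite-Dimensional Exact Statistics

Let $p=2$, and fix $n$. We call $X\in H^n$ a *simplex vector* if it is uniformly distributed on the vertices $x_0,\dots,x_n$ of a fixed centered regular simplex, scaled so that the covariance matrix is the identity.

Both main results for $p=2$ rest on one inequality. It says that an exact statistic that sees anything beyond two moments must notice when an atom of a simplex vector is split.

**Proposition 2 (Splitting inequality).** *Let $T$ be an exact statistic on $\mathcal M_2^n$ that determines the mean and covariance matrix but is not a function of them. Then there are a vertex, labeled $x_0$, and a vector $e\ne0$ such that, for every simplex vector $X$ and $A=\{X=x_0\}$,*
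$$[e^\top Z]_A\le\tfrac12\|Z-X\|^2\qquad\text{for all }Z\sim X.\tag{3}$$

The left side of (3) is of first order in $Z-X$, whereas the right side is of second order. By splitting the atom on many scales at once, we obtain arbitrarily many parameters that $T$ must keep track of.

**Theorem 1 (No finite-dimensional refinement).** *Let $n,d\in\mathbb N$, and let $T:\mathcal M_2^n\to\mathbb R^d$ be continuous and exact. If $T$ determines the mean and covariance matrix, then $T$ is a function of the mean and covariance matrix.*

The CVaR and the semivariance of a nonzero portfolio are continuous on $\mathcal M_2^n$, and so is the expected payoff of a call option on it. None is a function of two moments. Appending any of them to $(\mu,\Sigma)$ therefore destroys exactness, and no finite list of further continuous features restores it.

## 4. Classification of Admissible Families

### 4.1. Main Results

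Theorem 1 leaves room for statistics that record infinitely many numbers, such as the CVaR of every portfolio. The next theorem covers these as well.

**Theorem 2 (Classification for quadratic transport).** *For $p=2$, the only admissible families are the three in (2).*

**Theorem 3 (Classification for other orders).** *For $p\in[1,\infty)$ with $p\ne2$, the only admissible family is $T_n(\mathbb P)=\mathbb P$.*

In particular, for $2\le k\le p$ and $p>2$, the moments up to order $k$ do not form an exact family. Raising the order of the Wasserstein distance does not produce a higher-order analogue of the Gelbrich distance.

**Remark 1 (Role of the axioms).** The mean is exact and consistent, so (b) cannot be dropped. For $p=2$, the pair $(\mu,\operatorname{Tr}\Sigma)$ is exact and satisfies (b), so (a) cannot be dropped either. Indeed, this pair amounts to the mean and the norm of the centered random vector, and any target values are reached at least cost by shifting and rescaling.

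### 4.2. Symmetries of an Admissible Family

The proofs convert an equivalence between two distributions into a linear operator. Call a $\sigma$-algebra *thin* if some uniformly distributed random variable is independent of it.

**Proposition 3 (Equivalences extend to symmetries).** *Consider an admissible family, distributions $\mathbb P\sim\mathbb P'$ and a finite probability vector $\pi$. There is a surjective linear isometry $g$ of $L^p(\Omega)$ with $g1=1$ and the following properties.*

*(i) We have $gY\sim Y$ for all random vectors $Y$ with components in $L^p$. For some $Z$ with distribution $\mathbb P$, the vector $gZ$ has distribution $\mathbb P'$.*

*(ii) There are a dense countable algebra of events $\mathcal A$, which contains a partition with probabilities $\pi$, and an increasing sequence of thin atomless $\sigma$-algebras such that each $g1_A$, $A\in\mathcal A$, is measurable for one of them.*

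For $p\neq2$, the Banach-Lamperti theorem then gives Theorem 3. For $p=2$ there are far more isometries, and we must study the group
$$G=\{h\text{ orthogonal on }H:\ hY\sim Y\text{ for all }n\text{ and }Y\in H^n\}\supseteq\Gamma.$$
The splitting inequality constrains this group in two ways.

**Proposition 4 (No thinly supported symmetries).** *Let $p=2$, and consider an admissible family other than the mean-covariance family. If $\mathcal F$ is thin and $h\in G$ fixes $H\ominus H_{\mathcal F}$ pointwise, then $h=I$.*

**Proposition 5 (Symmetries that fix a partition).** *Under the assumptions of Proposition 4, there is a finite probability vector $\pi$ with the following property. If a partition $\mathcal G$ with $r$ cells refines a partition with probabilities $\pi$, and if $h\in G$ fixes $H_{\mathcal G}$ pointwise, then $h^{2\cdot r!}\in\Gamma$.*

A commutator argument combines these facts and shows that, on $H$, the operator $g$ of Proposition 3 is a relabeling of states up to sign.

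## 5. Implications for Robust Risk Measurement

Theorem 2 shows that the bound $\mathbb G\le\mathbb W_2$ has essentially no tight improvement that respects portfolio formation.

**Corollary 1 (Tight lower bounds on the Wasserstein distance).** *For each $n$, let $\mathbb D\le\mathbb W_2$ be a pseudometric on $\mathcal M_2^n$. Suppose that the relation $\mathbb D=0$ satisfies (a) and (b) of Definition 3. Suppose also that the bound is tight: for all $\mathbb P,\mathbb Q$ there is $\mathbb Q'$ with $\mathbb D(\mathbb Q,\mathbb Q')=0$ and $\mathbb W_2(\mathbb P,\mathbb Q')=\mathbb D(\mathbb P,\mathbb Q)$. Then $\mathbb D(\mathbb P,\mathbb Q)$ is identically equal to one of*
$$\mathbb G(\mathbb P,\mathbb Q),\qquad\min\{\mathbb W_2(\mathbb P,\mathbb Q),\mathbb W_2(\mathbb P,\mathbb Q^-)\},\qquad\mathbb W_2(\mathbb P,\mathbb Q).$$

It also identifies the risk measures that survive an exact compression. We write $\mathrm{CVaR}_\beta$ for the average of the worst $\beta$-fraction of losses.

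**Corollary 2 (Compressible risk measures).** *Let $p=2$, and let $(T_n)$ be a consistent family of exact statistics that determines the risk of every linear portfolio under a law-invariant risk measure $\mathcal R$.*

*(i) If the family recognizes riskless returns, then $\mathcal R$ is a function of the mean and variance, or the family determines every distribution up to reflection about its mean.*

*(ii) If $\mathcal R=\mathrm{CVaR}_\beta$ with $\beta\in(0,1)$ and $\beta\ne\frac12$, then every $T_n$ is injective.*

## Appendix A. Auxiliary Results

We use the following standard facts. Closures of groups refer to the strong operator topology.

**(F1)** The infimum of $\|Y-Z\|$ over all $Y$ with distribution $\mathbb Q$ is the 2-Wasserstein distance between $\mathbb Q$ and the distribution of $Z$. It is attained if $Z$ takes finitely many values.

**(F2)** Replacing $Z\in H^n$ on $A$ by its average over $A$ gives an element of the closed convex hull of $\Gamma(A)Z$, by the mean ergodic theorem. For bounded $F\in H(A)$, the closed convex hull of $\Gamma(A)F$ contains every $F'\in H(A)$ that is dominated by $F$ in the convex order [23].

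**(F3)** Involutions generate a dense subgroup of $\Gamma$, because permutations of dyadic intervals are dense [11]. A bounded operator that commutes with $\Gamma(A)$ acts as a scalar on $H(A)$. Indeed, it preserves $H(A)$ and rescales each element that takes two values on $A$, and the linear relations among these elements force a common factor.

**(F4)** A $\sigma$-algebra $\mathcal F$ is thin if and only if almost all conditional measures given $\mathcal F$ are atomless. Then $\Omega$ is isomorphic to a product $\Omega_0\times[0,1]$ in which the first coordinate generates $\mathcal F$ [22].

**(F5)** Every $L^1$-bounded sequence has a subsequence $Z_k$ for which $Z_k1_{\Omega\setminus S_k}$ is uniformly integrable for some sets with $\lambda(S_k)\to0$ [1, §5.2].

**(F6)** The points of a Hilbert space that have a nearest point in a given nonempty closed set are dense [7].

**(F7)** Every real matrix with positive determinant is a finite product of symmetric positive definite matrices [2].

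**(F8)** For $p\in[1,\infty)\setminus\{2\}$, every surjective linear isometry of $L^p(\Omega)$ has the form $f\mapsto w\cdot(f\circ\tau)$ for a function $w$ and a measurable map $\tau$ [8, 16].

The *support* of a space of functions is the smallest set outside which all of them vanish.

**Lemma 2 (Disjointness-preserving operators).** *Let $J$ be orthogonal on $H$, and suppose that $ff'=0$ implies $Jf\cdot Jf'=0$. Then $J\in\Gamma$ or $-J\in\Gamma$.*

*Proof of Lemma 2.* For $0<\lambda(D)<1$, let $\tau D$ be the support of $JH(D)$. Then
$$JH(D)\oplus JH(D^c)\subseteq H(\tau D)\oplus H((\tau D)^c).$$
Both sides have codimension one in $H$, so they coincide. Their orthogonal complements give $J\chi_D=s(D)\chi_{\tau D}$, where $\chi_D$ is the standardized indicator of $D$ and $s(D)=\pm1$.

Put $o(D)=\lambda(D)/\lambda(D^c)$. For disjoint $D,D'$ we have $\langle\chi_D,\chi_{D'}\rangle=-\sqrt{o(D)o(D')}$, and $\tau D,\tau D'$ are disjoint too. Hence $s(D)=s(D')$ and $o(D)o(D')=o(\tau D)o(\tau D')$. The first relation makes $s$ constant. The second, applied to three disjoint sets, gives $\lambda(\tau D)=\lambda(D)$. Thus $sJ$, extended by $1\mapsto1$, is an orthogonal operator on $L^2$ that maps indicators to indicators. Such an operator is induced by an element of $\Gamma$. ∎

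## Appendix B. Proofs of Section 2

*Proof of Lemma 1.* Assertion (i) is immediate from (1). For (ii), use (1) to find $\mathbb Q_k\sim\mathbb P$ with $\mathbb W_p(\mathbb P_k',\mathbb Q_k)\le\mathbb W_p(\mathbb P_k,\mathbb P)$. Then $\mathbb Q_k\to\mathbb P'$, and the class of $\mathbb P$ is closed.

For (iii), let $Y\sim Z$. By (1), we can couple $Z$ with some $V\sim Y+b$ so that $\mathbb E|V-Z|^2\le|b|^2$. Since $\mathbb E[V-Z]=b$, we have $V=Z+b$. This handles translations.

Now let $Y$ and $Z$ be centered with covariance matrix $\Sigma$, and let $S\succ0$. Couple $Z$ with some $V\sim SY$ so that $\mathbb E|V-Z|^2\le\mathbb E|SY-Y|^2$. As $V$ is centered with covariance matrix $S\Sigma S$, this says that $\mathbb E[V^\top Z]\ge\operatorname{Tr}[S\Sigma]$. Hence
$$\mathbb E\big[(V-SZ)^\top S^{-1}(V-SZ)\big]=2\operatorname{Tr}[S\Sigma]-2\mathbb E[V^\top Z]\le0,$$
so $SZ=V\sim SY$. The claim follows from (F7). ∎

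*Proof of Proposition 1.* Only exactness needs an argument. Let $Z$ and $Z'$ have the same mean and covariance matrix, and let $Y$ be coupled with $Z$. By linear regression, $Y=BZ+b+R$ with $R$ centered and uncorrelated with $Z$. Put $Y'=BZ'+b+R'$, where $R'$ is a copy of $R$ independent of $Z'$. Then $(Z,Y)$ and $(Z',Y')$ have the same first two moments, which proves (1) for the first family. The second is exact because $\mathbb P\mapsto\mathbb P^-$ is an involutive isometry for $\mathbb W_2$. The third is trivially exact. ∎

## Appendix C. Proofs of Section 3

Fix a simplex vector $X$. For $Y,Z\in H^n$, put
$$\kappa(Y,Z)=\sup\{\langle Y',Z\rangle:Y'\sim Y\}.$$
Norms are constant on classes. By (F1) and Lemma 1(i), $\|Y\|^2+\|Z\|^2-2\kappa(Y,Z)$ is therefore the squared distance between the two classes. Thus $\kappa$ is symmetric and depends only on the classes of its arguments. Define
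$$L=\{Z\in H^n:Z\sim X\},\qquad\mathcal N=\{Y\in H^n:\langle Y,Z\rangle\le\langle Y,X\rangle\ \ \forall Z\in L\}.$$
The set $\mathcal N$ is a closed convex cone, invariant under all elements of $\Gamma$ that fix $X$. We have $Y\in\mathcal N$ if and only if $\kappa(X,Y)=\langle X,Y\rangle$, which holds if and only if $X$ is a nearest point of $L$ to $Y$.

*Proof of Proposition 2.* All simplex vectors are related by $\Gamma$, so it suffices to treat $X$. Call a vector *isotropic* if it is centered with identity covariance matrix.

*Step 1: Some isotropic vector is not equivalent to any $BX$.* Suppose otherwise. The matrix $B$ must be orthogonal, and we may take $\det B=1$ because the distribution of $X$ is invariant under a reflection. In particular, a standard Gaussian vector $\zeta$ is equivalent to a rotation of $X$. By Lemma 1(iii) and the rotation invariance of $\zeta$, it is equivalent to every rotation of $X$. Hence all isotropic vectors are equivalent.

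Any distribution with moments $(\mu,\Sigma)$ is that of $\mu+\Sigma^{1/2}Z$ for some isotropic $Z$. Approximating $\Sigma^{1/2}$ by positive definite matrices and using Lemma 1(ii) and (iii), we find that $T$ is a function of $(\mu,\Sigma)$. This is a contradiction.

*Step 2: Some element of $\mathcal N$ is not linear in $X$.* By Lemma 1(ii), the vectors equivalent to some $BX$ form a closed subset of $H^n$, because their covariance matrices $BB^\top$ control $B$. This subset is proper by Step 1. By (F6), some $Y_0$ outside it has a nearest point in $L$, at distance $\rho$. By (1) and (F1), there is $Y\sim Y_0$ with $\|Y-X\|\le\rho$. The distance from $Y$ to $L$ is also $\rho$, so $Y\in\mathcal N$.

Every centered function of $X$ is linear in $X$. We can thus write $Y=BX+\nu$ with $\mathbb E[\nu\mid X]=0$ and $\nu\ne0$.

*Step 3: Removal of the linear part.* For $S\succeq0$ and $Z\in L$, the Cauchy-Schwarz inequality gives $\langle SX,Z\rangle\le\operatorname{Tr}S$. Hence $SX\in\mathcal N$. Adding a multiple of $X$ to $Y$, we may assume that $\det B>0$. By (F2), $BX\in\mathcal N$. By Lemma 1(iii), the vectors equivalent to $BX$ form the set $BL$. Therefore
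$$\kappa(X,B^\top X)=\sup_{Z\in L}\langle BZ,X\rangle=\kappa(BX,X)=\langle X,BX\rangle=\langle X,B^\top X\rangle,$$
so $B^\top X\in\mathcal N$. For large $t>0$, it follows that
$$tX+\nu=Y+B^\top X+(tI-B-B^\top)X\in\mathcal N.$$

*Step 4: Conclusion.* Choose a level set $A$ of $X$ on which $\nu$ does not vanish identically. There is a set $D\subseteq A$ of half its measure over which $\nu/t$ has a nonzero average $e$. The first part of (F2) gives $X+(1_D-1_{A\setminus D})e\in\mathcal N$, and the second gives
$$X+fe\in\mathcal N\qquad\text{for all }f\in H(A)\text{ with }|f|\le1.\tag{4}$$
As $\langle fe,X\rangle=0$, this says that $\langle f,e^\top Z\rangle\le\langle X,X-Z\rangle=\frac12\|Z-X\|^2$ for all $Z\in L$. Maximizing over $f$ proves (3). ∎

*Proof of Theorem 1.* Suppose that $T$ is not a function of $(\mu,\Sigma)$, so that (3) and (4) hold. For $f\in H(A)$, let $\Delta(f)$ be the distance from $X+fe$ to $\mathcal N$. In Steps 1 and 2, let $f,f'\in H(A)$ be bounded by $\frac12$ and satisfy $X+fe\sim X+f'e$.

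*Step 1: $X+\tau fe\sim X+\tau f'e$ for all $\tau\in[0,1]$.* Put $Y'=X+f'e$ and $\rho=\|fe\|=\|f'e\|$. By (3),
$$\|Y'-Z\|^2\ge\rho^2+\tfrac12\|Z-X\|^2\qquad\text{for all }Z\in L.$$
By Lemma 1(i) and (F1), there are $V_k\sim X+\tau fe$ and $Z_k\in L$ with
$$\|Y'-V_k\|\le(1-\tau)\rho+1/k,\qquad\|V_k-Z_k\|\le\tau\rho+1/k.$$
These inequalities force $Z_k\to X$. The parallelogram law then gives $V_k\to(1-\tau)X+\tau Y'$. The claim follows because classes are closed.

*Step 2: $\Delta(sf)=\Delta(sf')$ for all $s>0$.* For $Y\in\mathcal N$ with $\|Y\|\le1$, the function $\kappa_Y=\kappa(Y,\cdot)$ is sublinear and 1-Lipschitz. Its subdifferential at $X$ contains $Y$. Since $\kappa_Y$ is constant on $L$, this subdifferential lies in the unit ball of $\mathcal N$. Hence, for every $W\in H^n$,
$$\sup_{Y\in\mathcal N,\,\|Y\|\le1}\langle Y,X+sW\rangle=\sup_{Y\in\mathcal N,\,\|Y\|\le1}\big\{\kappa_Y(X)+s\,\kappa_Y'(X;W)\big\},$$
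where $\kappa_Y'$ is the directional derivative. By Step 1, the right side is the same for $W=fe$ and $W=f'e$. The left side is the norm of the projection of $X+sW$ onto the cone $\mathcal N$. As $\|X+sfe\|=\|X+sf'e\|$, the distances to the cone agree.

*Step 3: $\Delta$ measures tails.* We claim that there are $\delta>0$ and $M\ge1$ such that every symmetrically distributed $f\in H(A)$ satisfies
$$\min\{1,\ \delta\|(|f|-M)_+\|\}\le\Delta(f)\le|e|\,\|(|f|-1)_+\|.\tag{5}$$
The upper bound follows from (4) by truncating $f$ at $\pm1$.

For the lower bound, choose a vertex $x_l$ for which $w=x_l-x_0$ satisfies $w^\top e\ne0$, and put $A'=\{X=x_l\}$. Let $Y$ be the projection of $X+fe$ onto $\mathcal N$, and assume that $\Delta(f)\le1$. If $S\subseteq A$ and $S'\subseteq A'$ have equal measure, then $X+(1_S-1_{S'})w\in L$. Hence $\int_Sw^\top Y\le\int_{S'}w^\top Y$. On $A$, the function $w^\top Y$ is therefore at most its average over $A'$, which is at most $w^\top x_l+|w|\sqrt{n+1}$. Consequently,
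$$w^\top(X+fe-Y)\ge(w^\top e)f-|w|^2-|w|\sqrt{n+1}\quad\text{on }A.$$
By the symmetry of $f$, this proves (5) with $\delta=|w^\top e|/(\sqrt2|w|)$ and any $M\ge1$ satisfying $M|w^\top e|\ge|w|^2+|w|\sqrt{n+1}$.

*Step 4: Splitting on $d+1$ scales.* Fix $R>\max\{1,3|e|/\delta\}$ and $N=2MR$. For small $\varepsilon>0$, choose disjoint sets $S_j,S_j'\subseteq A$ of measure $\varepsilon^j/2$, $j=1,\dots,d+1$. For $t\in[1,R]^{d+1}$, put
$$f_t=\frac1{2RN^{d+1}}\sum_{j=1}^{d+1}t_jN^j(1_{S_j}-1_{S_j'}),\qquad s_j=4MRN^{d+1-j}.$$
Then $|f_t|\le\frac12$. On $S_i\cup S_i'$ we have $s_j|f_t|=2Mt_iN^{i-j}$, which is at most one for $i<j$. The scales $i>j$ contribute only $O(\varepsilon^{j+1})$ to $\|s_jf_t\|^2$. For small $\varepsilon$, (5) thus gives
$$\delta Mt_j\varepsilon^{j/2}\le\Delta(s_jf_t)\le3|e|Mt_j\varepsilon^{j/2}\qquad\text{for all }t\text{ and }j.$$
The boundary of the cube is a $d$-sphere, and $T$ is continuous with values in $\mathbb R^d$. By the Borsuk-Ulam theorem, there are antipodal boundary points $t,t'$ with $X+f_te\sim X+f_{t'}e$. For some $j$ we have $\{t_j,t_j'\}=\{1,R\}$. Step 2 then gives $\delta R\le3|e|$, contrary to the choice of $R$. ∎

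## Appendix D. Proofs of Section 4

For an admissible family, (a), (b) and Lemma 1(i) imply that
$$Y\sim Z\quad\Longrightarrow\quad\mathbb E|w^\top Y+b|^p=\mathbb E|w^\top Z+b|^p\quad\text{for all }w,b,\tag{6}$$
because each side is the $p$-th power of a distance to the class $\{\delta_0\}$.

*Proof of Proposition 3.* We first show that equivalent distributions can be extended by one coordinate. Let $\mathbb P\sim\mathbb P'$, and let $(Z,W)$ take values in $\mathbb R^n\times\mathbb R$, where $Z$ has distribution $\mathbb P$ and $W\in L^p$. Consistency gives $\mathbb P\otimes\delta_0\sim\mathbb P'\otimes\delta_0$. By (1), some $(Z'',W'')\sim(Z,W)$ can be coupled with a vector $Z'$ of distribution $\mathbb P'$ so that
$$\mathbb E\big(|Z''-Z'|^2+|W''|^2\big)^{p/2}\le\mathbb E|W|^p.$$
The right side equals $\mathbb E|W''|^p$ by (6), so $Z''=Z'$. Thus every extension of $\mathbb P$ is equivalent to an extension of $\mathbb P'$, and vice versa.

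We now build the distributions of two sequences $(Z_i)$ and $(Z_i')$ whose initial segments are equivalent, starting from $\mathbb P$ and $\mathbb P'$. Each step appends a variable of our choice to one sequence and a matching variable to the other. Let $\mathcal A$ and $\mathcal A'$ be the algebras generated by the events $\{Z_i\le q\}$ and $\{Z_i'\le q\}$, respectively, for rational $q$. We schedule countably many steps so that:

- each sequence contains the indicator of every event in its own algebra;
- each sequence receives infinitely many uniform variables independent of their predecessors;
- the first sequence contains a variable that takes the values $1,2,\dots$ with probabilities $\pi$.

Kolmogorov's theorem yields two atomless standard probability spaces, both of which we identify with $\Omega$. Each sequence spans a dense subspace of $L^p$. By (6), the map $Z_i\mapsto Z_i'$ extends to a surjective linear isometry $g$, and $g1=1$ by (b). Consistency gives $gY\sim Y$ when the components of $Y$ lie in the span of the $Z_i$, and Lemma 1(ii) extends this to all $Y$. This proves (i). For (ii), take the $\sigma$-algebras $\sigma(Z_1',\dots,Z_k')$ for large $k$. ∎

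*Proof of Theorem 3.* The family $T_n(\mathbb P)=\mathbb P$ is admissible. Conversely, let $\mathbb P\sim\mathbb P'$, and take $g$ from Proposition 3. By (F8), $gf=w\cdot(f\circ\tau)$. As $g1=1$, we have $w=1$. As $g$ is an isometry, $\tau$ preserves $\lambda$. Hence $\mathbb P'=\mathbb P$. ∎

For the rest of this appendix, let $p=2$, and consider an admissible family other than the mean-covariance family. By (6), every $T_n$ determines the mean and covariance matrix. Hence Proposition 2 applies for some $n$, which we fix. It gives
$$[e^\top hX]_{\{X=x_0\}}\le\tfrac12\|hX-X\|^2\qquad\text{for all }h\in G\text{ and all simplex vectors }X.\tag{7}$$

*Proof of Proposition 4.* The operator $h$ preserves $H_{\mathcal F}$. Let $u\in H_{\mathcal F}$ be bounded, and put $v=hu-u\in H_{\mathcal F}$. Since $\mathcal F$ is thin, for small $t>0$ there is a simplex vector $X_t$ with
$$\lambda(X_t=x_i\mid\mathcal F)=\frac{1+tu\,e^\top x_i}{n+1}.$$
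Then $\mathbb E[X_t\mid\mathcal F]=tue$, so $hX_t=X_t+tve$. The conditional probabilities are at least $1/(2n+2)$ for small $t$. By (7),
$$\frac{[v]_\Omega}{2n+2}\le[v]_{\{X_t=x_0\}}\le\frac t2\|v\|^2.$$
Letting $t\downarrow0$ gives $v=0$. Hence $h$ also fixes $H_{\mathcal F}$. ∎

*Proof of Proposition 5.* The letter $C$ denotes constants independent of the group element.

*Step 1: Uniform bounds in $L^1$ and $L^\infty$.* Fix a simplex vector $X$, put $A=\{X=x_0\}$, and let $h\in G$ fix $X$. Let $a\in\Gamma$ swap two sets $S\subseteq\{X=x_i\}$ and $S'\subseteq\{X=x_j\}$ of equal measure, where $e^\top x_i\ne e^\top x_j$. Then $haX-X=(x_j-x_i)\,h(1_S-1_{S'})$, and (7) gives
$$[h(1_S-1_{S'})]_A\le C\lambda(S).$$
The same bound holds when $e^\top x_i=e^\top x_j$, by passing through a third set on which $e^\top X$ takes another value.

Suppose that $Z\in H$ is constant on the cells of a partition into sets of equal measure that refines $\sigma(X)$. Then $Z=\sum_kt_k(1_{S_k}-1_{S_k'})$ for cells $S_k,S_k'$ and $t_k>0$ with $\|Z\|_1=2\sum_kt_k\lambda(S_k)$. Such $Z$ are dense, so
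$$[hZ]_A\le C\|Z\|_1\qquad\text{for all }Z\in H.\tag{8}$$

Choose simplex vectors $X^1,\dots,X^m$ whose sets $A^l=\{X^l=x_0\}$ cover $\Omega$, with consecutive sets overlapping in positive measure. Comparing the optimal constants on the overlaps shows that $\|Z\|_1\le C\sum_l[Z]_{A^l}$ for $Z\in H$. Let $\pi$ list the probabilities of the partition generated by these vectors. Any two partitions with these probabilities are related by $\Gamma$, so we may assume that $\mathcal G=\{A_1,\dots,A_r\}$ refines this one.

Let $K$ be the group of all $h\in G$ that fix $H_{\mathcal G}$ pointwise. Applying (8) to each $X^l$, and then using duality and $h^*=h^{-1}$, we obtain
$$\|hZ\|_1\le C\|Z\|_1,\qquad\|hZ\|_\infty\le C\|Z\|_\infty\qquad\text{for all }h\in K,\ Z\in H.\tag{9}$$
The group $K$ contains every $\Gamma(A_i)$ and preserves $E=\bigoplus_iH(A_i)$. By (9) and truncation, the $K$-orbit of a uniformly integrable subset of $E$ is uniformly integrable.

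*Step 2: $K$ preserves concentration.* For a set $S$, let $\Pi_S$ be the orthogonal projection on $E$ that leaves a function unchanged on $S$ and averages it over each $A_i\setminus S$. Call an $L^1$-bounded sequence $\phi_k\in E$ *concentrated* if $\|\phi_k-\Pi_{S_k}\phi_k\|_1\to0$ for some sets with $\lambda(S_k)\to0$. We claim that, for $h\in K$ and concentrated $\phi_k$, a subsequence of $h\phi_k$ is concentrated.

Put $\theta(t)=\sqrt{1+t^2}$ and $\Psi(Z)=\sup_{h'\in K}\mathbb E\,\theta(h'Z)$. The function $\Psi$ is convex, $K$-invariant and Lipschitz in $L^1$. By (F2), $\Psi(\Pi_SZ)\le\Psi(Z)$. Also, $\|\Pi_Sv\|_1\le2\int_S|v|$ for $v\in E$. Hence
$$\Psi(\phi_k+v_k)\ge\Psi(\phi_k)-o(1)\tag{10}$$
whenever $\phi_k$ is concentrated and $v_k\in E$ is uniformly integrable.

By (F5), along a subsequence we can write $h\phi_k=\psi_k+u_k$, where $\psi_k=\Pi_{S_k'}h\phi_k$ for sets with $\lambda(S_k')\to0$, and $u_k$ is uniformly integrable. It suffices to rule out that $\|u_k\|_1$ is bounded away from zero.

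Suppose that it is. For $h'\in K$, put $v=h'u_k/2$ and $y=h'(\psi_k+u_k/2)$. Uniformly in $h'$ and $k$, the functions $v$ are uniformly integrable and bounded away from zero in $L^1$, while the functions $y$ are bounded in $L^1$. Thus, for some fixed $\eta>0$, the event $\{|v|\ge\eta,\ |y|\le1/\eta\}$ has probability at least $\eta$. Strict convexity of $\theta$ yields a fixed $\delta>0$ with
$$\mathbb E\,\theta(y+v)+\mathbb E\,\theta(y-v)\ge2\,\mathbb E\,\theta(y)+\delta.$$
Taking suprema over $h'$ and using (10), we obtain
$$\Psi(\psi_k+u_k)+\Psi(\psi_k)\ge2\Psi(\psi_k+u_k/2)+\delta\ge2\Psi(\psi_k)+\delta-o(1).$$
Invariance and another use of (10) now give the contradiction
$$\Psi(\phi_k)\ge\Psi(\psi_k)+\delta-o(1)=\Psi(\phi_k-h^{-1}u_k)+\delta-o(1)\ge\Psi(\phi_k)+\delta-o(1).$$

*Step 3: Growth of bounded functions can be iterated.* For $c\in(0,\infty)^r$ and $h\in K$, put
$$\mathcal B(c)=\{F\in E:|F|\le c_i\text{ on }A_i\ \forall i\},\qquad\Phi_h(c)_i=\sup_{F\in\mathcal B(c)}\|hF\|_{L^\infty(A_i)}.$$
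The map $\Phi_h$ is monotone and positively homogeneous on $(0,\infty)^r$, and hence continuous. Let $\mathcal O$ be the closed convex hull of $K\mathcal B(1,\dots,1)$. It is $K$-invariant and bounded in $L^\infty$ by (9).

Call $c$ *attainable* if, for some $\eta>0$, the set $\mathcal O$ contains all $F\in\mathcal B(c)$ with $\|F\|_1\le\eta$. The attainable vectors form a bounded set. We claim that if $c$ is attainable and $0<b<\Phi_h(c)$ coordinatewise, then $b$ is attainable.

Choose $c'<c$ with $b<\Phi_h(c')$. We construct $F\in E$ with $\|F\|_1<\eta$ and $\|F\|_{L^\infty(A_i)}<c_i$ for all $i$ such that
$$\operatorname*{ess\,sup}_{A_i}\,(s\,hF)>b_i\qquad\text{for all }i\text{ and }s=\pm1.\tag{11}$$
Start from $F=0$, and enforce these $2r$ conditions one at a time. Each is open in $L^2$.

To add the condition $(i,s)$, pick $F^*\in\mathcal B(c')$, $\gamma>0$ and sets $D_k\subseteq A_i$ with $0<\lambda(D_k)\to0$ on which $s\,hF^*\ge b_i+\gamma$. The sequence
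$$\phi_k=1_{D_k}/\lambda(D_k)-1_{A_i}/\lambda(A_i)$$
is concentrated. By Step 2, after passing to a subsequence, $h^{-1}\phi_k$ is concentrated on some sets $S_k$. Put $F_k=F+\Pi_{S_k}(F^*-F)$. This function equals $F^*$ on $S_k$ and differs from $F$ by a uniformly vanishing amount elsewhere. For large $k$, it therefore satisfies the norm bounds and all conditions enforced so far. Moreover,
$$\langle hF_k-hF^*,\phi_k\rangle=\langle F-F^*,(I-\Pi_{S_k})h^{-1}\phi_k\rangle\to0.$$
So the average of $s\,hF_k$ over $D_k$ eventually exceeds $b_i$, and we replace $F$ by $F_k$.

The final $F$ lies in $\mathcal O$, and so does $hF$. By (11), all sets $A_i\cap\{s\,hF>b_i\}$ have measure at least some $q>0$. If $F'\in\mathcal B(b)$ and $\|F'\|_1\le q\min_ib_i$, then for $0\le t\le b_i$,
$$\int_{A_i}(sF'-t)_+\le\frac{b_i-t}{b_i}\|F'\|_1\le q(b_i-t)\le\int_{A_i}(s\,hF-t)_+.$$
Thus $hF$ dominates $F'$ in the convex order on each cell. By (F2), $F'\in\mathcal O$. This proves the claim.

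*Step 4: $K$ preserves disjointness.* Fix $h\in K$. Starting from $c^0=(1,\dots,1)$, put $c^{k+1}=\Phi_{h^{-1}}(\Phi_h(c^k))$. This sequence is nondecreasing because $h^{-1}h=I$. By Step 3, $tc^k$ is attainable for all $k$ and $t\in(0,1)$, so the sequence is bounded. Its limit $c$ and the vector $b=\Phi_h(c)$ satisfy $\Phi_{h^{-1}}(b)=c$. Hence $h\mathcal B(c)=\mathcal B(b)$.

It follows that $h$ maps extreme points to extreme points. Those of $\mathcal B(c)$ are the $F\in E$ with $|F|=c_i$ on each $A_i$. Let $\phi$ and $\phi'$ have disjoint supports, each of the form $c_i(1_S-1_{S'})$ for disjoint sets of equal measure in some cell $A_i$. There is $F\in E$ for which all four functions $F\pm\phi\pm\phi'$ are extreme. The four functions $hF\pm h\phi\pm h\phi'$ then have the same modulus, and so
$$8\,h\phi\cdot h\phi'=\sum_{s,s'=\pm1}ss'(hF+s\,h\phi+s'h\phi')^2=0.$$
By linearity and density, $h$ preserves disjointness of supports on $E$.

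Let $B_i$ be the support of $hH(A_i)$. These $r$ sets are disjoint, and $1_{B_i}E\subseteq E$ because $hE=E$. Each $B_i$ is therefore a union of cells, and hence a single cell. Thus $h$ permutes the spaces $H(A_i)$. By Lemma 2, $h^{r!}$ acts on each $H(A_i)$ as an element of $\pm\Gamma(A_i)$. Since it fixes $H_{\mathcal G}$, its square lies in $\Gamma$. ∎

*Proof of Theorem 2.* Let $\mathbb P\sim\mathbb P'$. Take $\pi$ from Proposition 5, and take $g$ and $\mathcal A$ from Proposition 3. The restriction of $g$ to $H$ lies in $G$. We will show that it preserves disjointness.

Fix a finite partition $\mathcal G\subseteq\mathcal A$ that refines the one with probabilities $\pi$. Choose $\mathcal F$ from the sequence in Proposition 3(ii) with $gH_{\mathcal G}\subseteq H_{\mathcal F}$. By (F4), there are coordinates $(s,t)\in[0,1]^2$ on $\Omega$ in which $s$ generates $\mathcal F$.

*Step 1: $g^{-1}H_{\mathcal F}=H_{\mathcal F_0}$ for some $\sigma$-algebra $\mathcal F_0$.* For a measurable set $D\subseteq[0,1]$ and a measure-preserving circle action $(a_\vartheta)$ on $[0,1]$, consider the maps that send $(s,t)$ to $(s,a_\vartheta t)$ if $s\in D$ and fix $(s,t)$ otherwise. Let $\Lambda'$ be the group generated by all these maps. Every involution of $[0,1]$ is the half-turn of a circle action. By (F3), the vectors fixed by $\Lambda'$ therefore form $H_{\mathcal F}$.

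The group $\Lambda=g^{-1}\Lambda'g\subseteq G$ fixes $H_{\mathcal G}$ pointwise, and its generators have roots of all orders in $\Lambda$. Proposition 5 thus gives $\Lambda\subseteq\Gamma$. Let $\mathcal F_0\supseteq\mathcal G$ be the $\sigma$-algebra of $\Lambda$-invariant events. The vectors fixed by $\Lambda$ form $H_{\mathcal F_0}$, so $gH_{\mathcal F_0}=H_{\mathcal F}$.

*Step 2: $\mathcal F_0$ is thin.* Let $m(\omega)$ be the mass that the conditional measure given $\mathcal F_0$ at $\omega$ assigns to $\omega$ itself. Each element of $\Lambda$ preserves almost all conditional measures. Hence $m$ is $\Lambda$-invariant, and therefore $\mathcal F_0$-measurable. On $D=\{m>0\}$, the conditional measures are consequently uniform on finite sets.

A permutation of a finite set with roots of all orders is the identity. So $\Lambda$ acts trivially on $D$, and $H(D)\subseteq H_{\mathcal F_0}$. For every $a\in\Gamma(D)$, the operator $gag^{-1}\in G$ then fixes $H\ominus H_{\mathcal F}$, and Proposition 4 gives $a=I$. Thus $\lambda(D)=0$, and $\mathcal F_0$ is thin by (F4).

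*Step 3: $g$ moves supports modulo $H_{\mathcal F}$.* Put $V=H\ominus H_{\mathcal F}$ and $V_0=H\ominus H_{\mathcal F_0}$. In our coordinates, $V=L^2[0,1]\otimes H$.

The orthogonal projection onto a closed $\Lambda'$-invariant subspace of $V$ commutes with $1_D\otimes(a-I)$ for all sets $D$ and involutions $a$. Taking $D=[0,1]$ and using (F3) shows that it has the form $P\otimes I$. Then $P$ commutes with all $1_D$, so it is multiplication by an indicator. Every such subspace therefore equals $1_BV$ for some $B\in\mathcal F$.

Let $A$ be a union of cells of $\mathcal G$ with $0<\lambda(A)<1$. The space $1_AV_0$ is $\Lambda$-invariant, and it is nonzero by Step 2. Hence
$$g(1_AV_0)=1_{B(A)}V\tag{12}$$
for some $B(A)\in\mathcal F$ of positive measure. Disjoint sets $A$ give disjoint sets $B(A)$, and $B(A^c)=B(A)^c$.

*Step 4: For $f\in H(A)$, the function $gf$ is constant outside $B(A)$.* Let $a'\in\Gamma(B(A)^c)$ act on the coordinate $s$ alone, and put $h=g^{-1}a'g\in G$. By (12), $h$ fixes $1_AV_0$ pointwise and preserves $1_{A^c}V_0$.

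By Step 2 and (F4), we can also represent $\Omega$ as $\Omega_0\times[0,1]^{\mathbb N}$, with $\mathcal F_0$ generated by the first factor. Let $\mathcal F_j$ be the thin $\sigma$-algebra generated by the first $j+1$ factors, and put $V_j=H\ominus H_{\mathcal F_j}\subseteq V_0$. Let $a\in\Gamma(A)$ act on these factors alone.

On $1_AV_j$, both $ha$ and $ah$ agree with $a$. On $1_{A^c}V_j$, both agree with $h$. Thus $(ah)^{-1}ha$ fixes $V_j$, and Proposition 4 gives $ha=ah$. As $j$ varies, these maps $a$ are dense in $\Gamma(A)$, because every finite partition of $A$ can be approximated by $\mathcal F_j$-measurable partitions with the same probabilities. By (F3), $h$ acts as a scalar on $H(A)$. This scalar is one because $h$ fixes $1_AV_0$.

Hence every such $a'$ fixes $gf$. Decomposing $f$ into $\mathbb E[f\mid\mathcal F_0]$ and an element of $1_AV_0$ shows that $gf\in H_{\mathcal F}+1_{B(A)}V$. Outside $B(A)$, the function $gf$ thus depends on $s$ alone. Being invariant under all $a'$, it is constant there.

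*Step 5: This constant is zero.* It depends linearly and continuously on $f$, so it equals $\langle\ell,f\rangle$ for some $\ell\in H(A)$. Suppose that $\ell\ne0$. Split $A$ into sets $A',A''\in\mathcal A$ on neither of which $\ell$ is constant. Choose $f'\in H(A')$ and $f''\in H(A'')$ with $\langle\ell,f'\rangle=\langle\ell,f''\rangle=1$.

Repeat Steps 1–4 with a refinement of $\mathcal G$ that resolves $A'$ and $A''$, and with a larger $\mathcal F$. The spaces $V$ and $V_0$ can only shrink. By (12), the new sets $B(A')$ and $B(A'')$ are therefore disjoint subsets of the old set $B(A)$. It follows that $gf'=1$ outside $B(A')$ and $gf''=1$ outside $B(A'')$. This gives the contradiction
$$0=\mathbb E[(gf'-1)(gf''-1)]=\langle f',f''\rangle+1=1.$$

*Step 6: Conclusion.* Every $A\in\mathcal A$ is a union of cells of some permitted partition $\mathcal G$. Steps 3–5 thus show that $gf\cdot gf'=0$ for all $f\in H(A)$ and $f'\in H(A^c)$. Since $\mathcal A$ is dense, $g$ preserves disjointness on $H$. By Lemma 2, $g=\pm a$ on $H$ for some $a\in\Gamma$.

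If the sign is positive, then $\mathbb P'=\mathbb P$. If it is negative, then $\mathbb P'=\mathbb P^-$ and $-I\in G$. Every class is therefore contained in a pair $\{\mathbb P,\mathbb P^-\}$. If all classes are singletons, we obtain the third family in (2). Otherwise $-I\in G$, so $Y\sim-Y$ for all centered $Y$. Consistency under translations then gives $\mathbb Q\sim\mathbb Q^-$ for all $\mathbb Q$, which is the second family. ∎

## Appendix E. Proofs of Section 5

*Proof of Corollary 1.* Write $\mathbb P\sim\mathbb P'$ if $\mathbb D(\mathbb P,\mathbb P')=0$. The classes are closed because $\mathbb D\le\mathbb W_2$. If $\mathbb P\sim\mathbb P'$, tightness gives $\mathbb Q'\sim\mathbb Q$ with
$$\mathbb W_2(\mathbb P',\mathbb Q')=\mathbb D(\mathbb P',\mathbb Q)=\mathbb D(\mathbb P,\mathbb Q)\le\mathbb W_2(\mathbb P,\mathbb Q).$$
So (1) holds, and Theorem 2 determines the classes. Tightness and $\mathbb D\le\mathbb W_2$ also show that $\mathbb D(\mathbb P,\mathbb Q)$ is the distance from $\mathbb P$ to the class of $\mathbb Q$. For the last two families in (2), this gives the stated formulas. For the first, Lemma 1(i) lets us take $\mathbb P$ Gaussian, and the distance is then $\mathbb G(\mathbb P,\mathbb Q)$ by [10]. ∎

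*Proof of Corollary 2.* Assertion (i) follows directly from Theorem 2.

For (ii), recall that $\mathrm{CVaR}_\beta(Z)+\mathrm{CVaR}_\beta(-Z)>0$ unless $Z$ is constant. Applying this to each coordinate shows that the family recognizes riskless returns, so Theorem 2 applies. Let $Z$ be the standardized indicator of an event of probability $\beta$, and put $\alpha=\sqrt{(1-\beta)/\beta}\ne1$. Then $\mathrm{CVaR}_\beta(Z)=\alpha$, whereas $\mathrm{CVaR}_\beta(-Z)$ equals $1/\alpha$ if $\beta<\frac12$ and $\alpha^3$ if $\beta>\frac12$. Hence $Z\not\sim-Z$, which excludes the first two families in (2). ∎
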